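# Updating beliefs without losing information

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine all the ways of extending Bayesian reasoning from probabilities to intervals of probabilities that are continuous, obey the sure thing principle, and give the same answer however an inference is divided into steps. Each is a restriction of a single calculus. In this calculus the intervals are the envelopes of an *ellipsoid* of probability functions, and conditioning has a closed form: the *product* of the lower and upper probabilities obeys Bayes' rule. We do not assume that the intervals come from a set of probability functions; this is part of the conclusion. We also show that ellipsoids are the only closed convex sets of probability functions that can be replaced by their envelopes throughout an inference without loss, and we identify the belief functions that arise from them.

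## 1 Introduction

Can an agent who keeps only an interval for each event reason as consistently as one who keeps a probability? Fagin and Halpern [FH91] compared two ways of conditioning the intervals given by a belief function. Dempster's rule [Dem67] is insensitive to the order in which evidence arrives, but violates the *sure thing principle*: belief in an event can go up whatever is observed. Their own rule conditions every probability function consistent with the intervals and takes the lower envelope. It satisfies the principle, but its updates do not commute. They traced this failure to the information lost when a set of probability functions is replaced by its envelope.

Later work has mostly accepted this loss, or avoided it by keeping more than the intervals. Jaffray [Jaf92] characterized the restricted circumstances in which the Fagin–Halpern rule can be iterated safely. Chrisman [Chr95] restored commutativity by enlarging the representation. Others keep the whole set of probability functions and axiomatize the way it is conditioned [Wal91, GH98, Pir02]. Wasserman [Was92] singled out the density ratio neighborhoods by their invariance under updating and marginalization. See [GM21] for a recent comparison of the standard rules.

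We ask instead which systems of intervals can be updated with neither defect, by any rule at all. We require the agent to handle the usual operations of Bayesian reasoning: observing, predicting with known conditional probabilities, and dropping distinctions that are no longer of interest. There turns out to be essentially one answer. Write $[L(A),U(A)]$ for the interval attached to $A$. The intervals must be the envelopes of an ellipsoid of probability functions, and conditioning must follow the *product rule*

$$L(A|B)\,U(A|B)=\frac{L(A\cap B)\,U(A\cap B)}{L(B)\,U(B)}.$$

Applied to $A$ and to its complement, this equation determines both endpoints. The result is in the spirit of Cox's derivation of probability theory [Cox46], with two numbers per event in place of one.

In Section 2 we introduce the product rule, try it on the two examples of [FH91], and state the uniqueness theorem. Section 3 characterizes the sets of probability functions whose envelopes lose no information, and relates them to belief functions. Section 4 discusses the scope of the results. The uniqueness theorem is proved in the appendix.

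## 2 Updating interval functions

All sample spaces are finite and nonempty. We write a probability function $Pr$ on $S$ as a row vector and a real function $f$ on $S$ as a column vector, so that $Pr\,f$ is an expectation. The indicator of $A$ is $\mathbf 1_A$, and $\mathbf 1=\mathbf 1_S$. Inequalities between functions are pointwise.

An *interval function* on $S$ is a function $L:2^S\to[0,1]$ such that $L(\emptyset)=0$, $L(S)=1$, and $L(A)\le U(A)$ for all $A$, where $U(A)=1-L(\overline A)$. Belief functions [Sha76] are interval functions. So is the *lower envelope* $A\mapsto\inf_{Pr\in\mathcal P}Pr(A)$ of any nonempty set $\mathcal P$ of probability functions.

A *step* from $S$ to $T$ is a nonnegative $S\times T$ matrix $M$ with no zero row. It acts on probability functions by

$$Pr*M=\frac{Pr\,M}{Pr\,M\mathbf 1}.\tag{1}$$

There are three basic cases.

- If $M=\mathrm{diag}(h)$, then (1) is Bayes' rule for an *observation* with likelihood $h$.
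- If $M$ is stochastic, then (1) is the *prediction* of a new variable whose conditional probabilities are known.
- If $M$ is the 0-1 matrix of a map $S\to T$, then (1) is a *relabeling*, which may merge points.

Every step is the product of a positive diagonal matrix and a stochastic one. Conditioning on an event $B$ is the limit of the steps $\mathrm{diag}(\mathbf 1_B+\epsilon\mathbf 1)$ as $\epsilon\to0$.

We write $\mathcal P*M=\{Pr*M:Pr\in\mathcal P\}$, or simply $\mathcal PM$ if $M$ is stochastic. The map (1) is continuous and takes segments to segments, so it preserves compact convex sets.

An *ellipsoid* is a set of probability functions of the form $\{c+uW:u\in\mathbb R^d,\ \|u\|\le1\}$, where $W$ is a matrix and the norm is Euclidean. Points and segments count as ellipsoids. An interval function is *ellipsoidal* if it is the lower envelope of an ellipsoid. For any nonempty compact convex set $\mathcal P$ of probability functions, let

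$$Q_{\mathcal P}(f)=\Big(\min_{Pr\in\mathcal P}Pr\,f\Big)\Big(\max_{Pr\in\mathcal P}Pr\,f\Big).$$

**Theorem 2.1:** *$\mathcal P$ is an ellipsoid iff $Q_{\mathcal P}$ is a quadratic form. Distinct ellipsoids have distinct lower envelopes.*

**Proof:** On an ellipsoid, the range of $Pr\,f$ has endpoints $cf\pm\|Wf\|$, so $Q_{\mathcal P}(f)=(cf)^2-\|Wf\|^2$.

Conversely, suppose that $Q=Q_{\mathcal P}$ is a quadratic form. The sum of the two endpoints is $Q(f+\mathbf 1)-Q(f)-Q(\mathbf 1)$, which is linear in $f$; call it $2cf$. The squared half-width of the range is $(cf)^2-Q(f)$. This is a nonnegative quadratic form, so it equals $\|Wf\|^2$ for some $W$. A compact convex set is determined by the ranges of linear functions on it. Hence $\mathcal P$ is an ellipsoid, and it is determined by $Q$.

Finally, a quadratic form is determined by its values on the indicators of singletons and pairs, and $Q(\mathbf 1_A)=L(A)U(A)$. ∎

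We write $\mathcal E_L$ for the ellipsoid whose lower envelope is $L$. If $L(B)>0$, we let $L(A|B)$ and $U(A|B)$ be the minimum and maximum of $Pr(A|B)$ over $\mathcal E_L$.

**Theorem 2.2:** *Let $\mathcal E$ be an ellipsoid, and let $M$ be a nonnegative matrix with $Pr\,M\mathbf 1>0$ for all $Pr\in\mathcal E$. Then $\mathcal E*M$ is an ellipsoid, and*

$$Q_{\mathcal E*M}(g)=Q_{\mathcal E}(Mg)/Q_{\mathcal E}(M\mathbf 1).\tag{2}$$

*In particular, if $L$ is ellipsoidal and $L(B)>0$, then $L(\cdot|B)$ is ellipsoidal and the product rule holds. Thus $L(A|B)$ and $U(A|B)$ are the roots of $t^2-(1+a-a')t+a=0$, where*

$$a=\frac{L(A\cap B)U(A\cap B)}{L(B)U(B)},\qquad a'=\frac{L(\overline A\cap B)U(\overline A\cap B)}{L(B)U(B)}.$$

**Proof:** A number $t$ is a value of $(Pr*M)g$ on $\mathcal E$ iff $Pr(Mg-tM\mathbf 1)=0$ for some $Pr\in\mathcal E$. By convexity, this holds iff $Q_{\mathcal E}(Mg-tM\mathbf 1)\le0$. The left side is a quadratic polynomial in $t$, with leading coefficient $Q_{\mathcal E}(M\mathbf 1)>0$ and constant term $Q_{\mathcal E}(Mg)$. The extreme values of $(Pr*M)g$ are therefore its roots, and their product is given by (2). This is a quadratic form in $g$, so Theorem 2.1 applies.

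Now take $M=\mathrm{diag}(\mathbf 1_B)$, and let $[l,u]$ be the conditional interval for $A$. The choices $g=\mathbf 1_A$ and $g=\mathbf 1_{\overline A}$ give $lu=a$ and $(1-l)(1-u)=a'$. ∎

That bounded projective images of ellipsoids are ellipsoids is classical. What matters here is that the new intervals can be read off from the old ones. Curiously, the right side of the product rule is the product of two familiar proposals: the geometric rule $L(A\cap B)/L(B)$ for the lower endpoint [SZ77], and Dempster's rule $U(A\cap B)/U(B)$ for the upper one.

**Example:** In the three prisoners problem, let $A$ be the event that prisoner $a$ lives, and $B$ the event that the jailer names $b$. The jailer's possible strategies give a segment of probability functions. The intervals for $A\cap B$, $\overline A\cap B$ and $B$ are $[0,1/3]$, $[1/3,1/3]$ and $[1/3,2/3]$. The product rule gives $lu=0$ and $(1-l)(1-u)=1/2$, so the conditional interval is $[0,1/2]$. This is the answer defended in [FH91].

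To illustrate loss of information, Fagin and Halpern use the probability functions $(t,t,1-2t)$ on $\{1,2,3\}$, with $1/4\le t\le1/2$. The envelope seems to forget that the first two points are equally likely. Indeed, their rule assigns $[1/3,2/3]$ to $\{1\}$ given $\{1,2\}$. However, the intervals for $\{1\}$, $\{2\}$ and $\{1,2\}$ are $[1/4,1/2]$, $[1/4,1/2]$ and $[1/2,1]$. The product rule gives $lu=(1-l)(1-u)=1/4$, so $l=u=1/2$. Once the intervals are read as describing an ellipsoid, the equality is recovered. ∎

We now show that there is no alternative. A *calculus* consists of a class $\mathcal C$ of interval functions, together with an operation that takes any $L\in\mathcal C$ on $S$ and any step $M$ from $S$ to $T$, and returns some $L*M\in\mathcal C$ on $T$. Consider the following axioms.

**C1.** $(L*M)*N=L*(MN)$.

**C2.** $L*(cI)=L$ for all $c>0$. If $M$ is the matrix of a map $\mu$, then $(L*M)(A)=L(\mu^{-1}(A))$.

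**C3.** If $L$ is a probability function, then $L*M$ is given by (1).

**C4.** If $0<h<\mathbf 1$, then $L(A)\ge\min\{(L*\mathrm{diag}(h))(A),\ (L*\mathrm{diag}(\mathbf 1-h))(A)\}$.

**C5.** $(L*M)(A)$ is continuous in the step $M$.

C1 says that the answer does not depend on how the inference is divided into steps. In particular, observations commute. C2 says that uninformative observations and changes of description do not alter beliefs. These two axioms have counterparts in [GH98], where the agent keeps a whole set of probability functions. C3 says that we are extending Bayesian reasoning. C4 is the sure thing principle in the form used in [FH91]: if both outcomes of an experiment would leave the belief in $A$ at least $\alpha$, then it is at least $\alpha$ already.

**Theorem 2.3:** *A calculus satisfies C1–C5 iff every $L\in\mathcal C$ is ellipsoidal and $L*M$ is always the lower envelope of $\mathcal E_L*M$.*

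This is our main result; the proof is in the appendix. By Theorem 2.2, the class of all ellipsoidal interval functions is such a calculus. Every other one, including probability theory itself, is a restriction of it. In each of them, conditioning on an event $B$ with $L(B)>0$, taken as the limit described above, is given by the product rule.

Note that the axioms do not mention sets of probability functions, bets, or expectations. Nor do they require $L$ to be monotone, or the rule to be given by a formula. In this they differ from the justifications of conditioning in [Wal91, Pir02], which start from an agent who evaluates all gambles.

Neither C1 nor C4 can be dropped. Without C1, we could admit every lower envelope $L$, and let $L*M$ be the lower envelope of $\{Pr:Pr\ge L\}*M$. This is the approach of [FH91]. Without C4, we could report $\frac34L+\frac14U$ in place of each ellipsoidal $L$. The report determines $L$, so the operation carries over and satisfies the other axioms. But the resulting calculus is a different one: on two points, no observation moves the reported interval $[1/4,3/4]$.

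## 3 Ellipsoids and lower envelopes

Suppose now that the agent does start with a set $\mathcal P$ of probability functions. She predicts some variable, keeps only the resulting intervals, and later has to condition. When do the intervals suffice? Envelopes and conditional envelopes are unchanged when we pass to the closed convex hull, so we may take $\mathcal P$ to be compact and convex.

For example, let $\mathcal P$ consist of all probability functions on three points. Let the rows of $M$ be the cyclic shifts of $(1,2,3)/6$, and those of $M'$ the cyclic shifts of $(1,3,2)/6$. The triangles $\mathcal PM$ and $\mathcal PM'$ have the same envelope, since both give every point the interval $[1/6,1/2]$. Yet the probability of $\{1\}$ given $\{1,2\}$ ranges over $[1/3,3/4]$ in the first and over $[1/4,2/3]$ in the second. No rule can be right for both. The next theorem says that this happens for *every* set that is not an ellipsoid. It needs none of the axioms above.

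**Theorem 3.1:** *Let $\mathcal P$ be a nonempty compact convex set of probability functions on $S$. The following are equivalent.*

1. *$\mathcal P$ is an ellipsoid.*
2. *If $M,M'$ are stochastic and $\mathcal PM,\mathcal PM'$ have the same lower envelope $L$, then they have the same conditional lower envelope given any $B$ with $L(B)>0$.*
3. *If $M,M'$ are stochastic matrices from $S$ to $\{1,2,3\}$ and $\mathcal PM,\mathcal PM'$ have the same lower envelope, then $\mathcal PM=\mathcal PM'$.*

The proof uses two classical facts. One is Brouwer's *invariance of domain*: a continuous injection from an open subset of $\mathbb R^n$ into $\mathbb R^n$ has open image. The other is the theorem of Jordan and von Neumann [JN35]: if a seminorm satisfies the parallelogram law, then its square is a quadratic form.

**Proof:** (1)⇒(2) follows from Theorems 2.1 and 2.2.

(2)⇒(3). Suppose that $\mathcal R=\mathcal PM$ and $\mathcal R'=\mathcal PM'$ have the same envelope but are different. Then some $f$ has different minimum expectations on them, say $a<a'$ respectively. By a small perturbation, we may assume that $f$ has three distinct values. After relabeling the points, adding a constant and multiplying by a positive number, we may take $f=(1-\alpha,-\alpha,0)^\top$ with $0<\alpha<1$.

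Since $f$ takes both signs, for small $\epsilon>0$ there is a strictly positive probability function $p$ with $(1-\epsilon)pf+\epsilon a'=0$. Consider the sets

$$(1-\epsilon)p+\epsilon\mathcal R\qquad\text{and}\qquad(1-\epsilon)p+\epsilon\mathcal R'.$$

They are the images of $\mathcal P$ under the stochastic matrices $(1-\epsilon)\mathbf 1p+\epsilon M$ and $(1-\epsilon)\mathbf 1p+\epsilon M'$. They have the same lower envelope, which is positive on $B=\{1,2\}$. But $Pr(\{1\}|B)\ge\alpha$ iff $Pr\,f\ge0$. This holds throughout the second set and fails somewhere in the first, contradicting (2).

(3)⇒(1). Fix functions $f,g$ on $S$, and let

$$K=\{(Pr\,f,\ Pr\,g):Pr\in\mathcal P\}\subseteq\mathbb R^2.$$

We show that $K$ is a point, a segment, or a filled ellipse. We may assume that $K$ has nonempty interior.

For an affine map $F=(F_1,F_2)$ of the plane into itself, put $F_3=-F_1-F_2$ and

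$$H(F)=\big(\min_KF_i,\ \max_KF_i\big)_{i=1,2,3}.$$

Affine maps of the plane have six parameters, so $H$ is a continuous map from $\mathbb R^6$ to $\mathbb R^6$.

We claim that $H(F)=H(F')$ implies $F(K)=F'(K)$. For small $\epsilon>0$, the matrix $M(s,i)=\frac13+\epsilon F_i(f(s),g(s))$ is stochastic, as is the matrix $M'$ defined from $F'$. We have

$$\mathcal PM=\{(\tfrac13+\epsilon F_i(x))_{i=1,2,3}:x\in K\}.$$

On three points, the lower envelope is determined by the minima and maxima of the three coordinates. So the claim follows from (3).

Let $\Gamma$ be the group of affine bijections of the plane that map $K$ onto itself. Suppose that $\Gamma$ is finite. If $F,F'$ are invertible and $H(F)=H(F')$, then $F^{-1}F'\in\Gamma$ by the claim. Hence $H$ is injective on a neighborhood of each invertible $F$. By invariance of domain, $H(F)$ is then an interior point of the image of $H$.

Let $Z$ be the set of affine maps $F$ such that $F_1(K)=F_2(K)=[0,1]$ and $F_3(K)$ has length 1. It has three properties.

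- *$Z$ is compact.* It is closed, and it is bounded because $K$ has nonempty interior.
- *$Z$ is nonempty.* The length of $\lambda(K)$ is a norm on linear functionals $\lambda$. Fix $\lambda_1$ of norm 1, and move $\lambda_2$ along the unit circle from $\lambda_1$ to $-\lambda_1$. The norm of $\lambda_1+\lambda_2$ goes from 2 to 0, so it equals 1 somewhere. Adding suitable constants to $\lambda_1,\lambda_2$ gives a member of $Z$.
- *Every $F\in Z$ is invertible.* Otherwise the linear parts of $F_1$ and $F_2$ would be equal or opposite, and $F_3(K)$ would have length 2 or 0.

Choose $F\in Z$ to maximize $\min_KF_3$. Since $H(F)$ is interior to the image of $H$, we can increase its last two coordinates by the same small amount and obtain $H(F')$ for some $F'$. Then $F'\in Z$, contradicting the choice of $F$.

So $\Gamma$ is infinite. Its members preserve the uniform distribution on $K$. In coordinates where that distribution has mean 0 and identity covariance, $\Gamma$ is an infinite closed subgroup of the orthogonal group of the plane. It therefore contains all rotations, and $K$ is a disc in these coordinates.

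Since $f$ and $g$ were arbitrary, the midpoint of the range of $Pr\,f$ over $\mathcal P$ is linear in $f$, and the half-width is a seminorm satisfying the parallelogram law. So $Q_{\mathcal P}$, which is the difference of their squares, is a quadratic form. By Theorem 2.1, $\mathcal P$ is an ellipsoid. ∎

For centrally symmetric $\mathcal P$, the implication (3)⇒(1) is essentially Aronszajn's theorem [Aro35] that a norm is Euclidean if $\|x-y\|$ is a function of $\|x\|$, $\|y\|$ and $\|x+y\|$. Here the symmetry is part of what has to be proved.

We can now say exactly which belief functions belong to a calculus satisfying C1–C5. Recall that a belief function has the form $Bel(A)=\sum_{E\subseteq A}m(E)$, where $m$ is a probability distribution on the nonempty subsets of $S$. The sets with $m(E)>0$ are called *focal*, and $Pl(A)=1-Bel(\overline A)$.

**Theorem 3.2:** *A belief function is ellipsoidal iff every focal set has at most two elements and no two focal pairs are disjoint.*

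**Proof:** If $Bel$ is ellipsoidal, then $Bel+Pl$ is additive. For any partition $A_1,A_2,A_3$ of $S$, the sum $\sum_i(Bel(A_i)+Pl(A_i))$ equals 2 plus the mass of the focal sets that meet all three cells. So no focal set has three or more elements. Writing $x_s=\mathbf 1_A(s)$ and $m_{st}=m(\{s,t\})$, we get

$$Pl(A)-Bel(A)=\sum_{\{s,t\}}m_{st}(x_s+x_t-2x_sx_t).$$

The square of this expression equals $4\|W\mathbf 1_A\|^2$, so its unique multilinear expansion has degree at most 2. For distinct $s,t,u,v$, the coefficient of $x_sx_tx_ux_v$ is $8(m_{st}m_{uv}+m_{su}m_{tv}+m_{sv}m_{tu})$. Hence no two focal pairs are disjoint.

Conversely, a family of pairwise intersecting pairs either has a common point or is a triangle. In the first case, $Bel$ is the lower envelope of a segment. One end gives the mass of each focal pair to the common point, and the other end gives it to the pair's other point.

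In the second case, the numbers $(Pl(\{s\})-Bel(\{s\}))/2$ at the three vertices satisfy the triangle inequalities. Choose plane vectors with these lengths and with sum zero as the corresponding columns of $W$, and let the other columns be zero. With $c=(Bel+Pl)/2$, we have $Bel(A)=c\mathbf 1_A-\|W\mathbf 1_A\|$ for all $A$. In particular, each $c+uW$ with $\|u\|\le1$ is a probability function. ∎

## 4 Conclusions

Commutativity and the sure thing principle can be had together using nothing but intervals, and under C1–C5 there is only one way to have them. The resulting calculus is also economical. On $n$ points the agent stores the symmetric $n\times n$ matrix $Q$ of the quadratic form. By (2), a step replaces it by $M^\top QM$, rescaled so that its entries sum to 1. The bounds remain exact after any number of steps.

The price lies in what can be expressed. By Theorem 3.2, total ignorance about three alternatives is not ellipsoidal. By Theorem 2.3, it then belongs to no calculus satisfying the axioms, so no such calculus covers all belief functions. Also, the product rule is exact for ellipsoids, but it need not give conservative bounds for other sets with the same envelope. If the agent's set is contained in an ellipsoid, she can update that ellipsoid instead. This gives valid bounds, with an approximation made only once, at the start.

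Our proofs use the requirement that a calculus support prediction and relabeling as well as observation. We have not classified the calculi that support fewer operations.

## Appendix: Proof of Theorem 2.3

Suppose first that the calculus has the stated form. Theorems 2.1 and 2.2 give $\mathcal E_{L*M}=\mathcal E_L*M$, so C1–C3 follow from the corresponding facts about probability functions. C4 holds because each $Pr$ is an average of its two posteriors. C5 holds because $\mathcal E_L$ is compact.

Now assume C1–C5. The plan is to show that the intervals behave as envelopes, first on two points and then in general, and then to apply Theorem 3.1.

Fix $L\in\mathcal C$ on $S$. We write a step from $S$ to $\{1,2\}$ as a pair of columns $X=(f,g)$, and put

$$\phi(X)=\phi_L(X)=(L*X)(\{1\}).$$

Let $\sigma$ be the $2\times2$ matrix that swaps 1 and 2. By C1 and C2, $\phi(cX)=\phi(X)$ for $c>0$, and $\phi(X\sigma)=(L*X)(\{2\})$. Thus $\phi(X)+\phi(X\sigma)\le1$, and these two numbers determine $L*X$. By C5, $\phi$ is continuous.

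**Lemma A.1:** *For steps $X=(f,g)$ and $Y$ from $S$ to $\{1,2\}$:*

(a) $\phi(X+Y)\ge\min\{\phi(X),\phi(Y)\}$;

(b) $\min_s\frac{f(s)}{f(s)+g(s)}\le\phi(X)\le\max_s\frac{f(s)}{f(s)+g(s)}$.

**Proof:** Place $X$ and $Y$ side by side to get a step $M$ from $S$ to $\{1,2,3,4\}$. Apply C4 to $L*M$, with $A=\{1,3\}$ and $h=(1-\epsilon,1-\epsilon,\epsilon,\epsilon)^\top$. Merging 1 with 3 and 2 with 4, and using C1 and C2, we get

$$\phi(X+Y)\ge\min\{\phi((1-\epsilon)X+\epsilon Y),\ \phi(\epsilon X+(1-\epsilon)Y)\}.$$

Letting $\epsilon\to0$ gives (a).

For (b), suppose first that $X=hx$, where $h>0$ is a column and $x=(x_1,x_2)$ is a row. Then $L*h$ is an interval function on one point, and hence a probability function. By C1 and C3, $\phi(X)=x_1/(x_1+x_2)$. A general $X$, with rows $x^s$, is the limit of $\sum_s(\mathbf 1_{\{s\}}+\epsilon\mathbf 1)x^s$. So (a) and continuity give the lower bound. The upper bound follows from $\phi(X)\le1-\phi(X\sigma)$. ∎

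The next lemma is the heart of the argument. A $2\times2$ step has three parameters up to scale, while an interval has only two. This forces $\phi$ to have a continuous symmetry, and convexity turns the symmetry into a pair of probability functions.

For $L$ on $\{1,2\}$, let $\mathcal I_L$ be the segment of probability functions with $L(\{1\})\le Pr(1)\le U(\{1\})$.

**Lemma A.2:** *If $L\in\mathcal C$ is defined on $\{1,2\}$, then for every $2\times2$ step $Y$,*

$$\phi_L(Y)=\min_{Pr\in\mathcal I_L}(Pr*Y)(1).\tag{3}$$

**Proof:** Let $\Omega$ be the open set of strictly positive $2\times2$ matrices.

*Part 1: a symmetry.* We find a nonzero real matrix $G$ of trace zero such that

$$\phi(e^{tG}X)=\phi(X)\quad\text{whenever }e^{sG}X\in\Omega\text{ for all }s\text{ between }0\text{ and }t.\tag{4}$$

The matrices in $\Omega$ of determinant 1 form a three-dimensional manifold with $I$ in its closure. By invariance of domain, the continuous map $N\mapsto(\phi(N),\phi(N\sigma))$ is not injective on any nonempty open subset of this manifold. So it contains matrices $N_k\ne N_k'$, both tending to $I$, with $L*N_k=L*N_k'$.

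For large $k$, write $N_k'N_k^{-1}=e^{\epsilon_kG_k}$, where $G_k$ has trace zero and norm 1, and $0<\epsilon_k\to0$. Passing to a subsequence, assume that $G_k\to G$. Whenever $N_k^{-1}Y\in\Omega$, C1 gives

$$L*(e^{\epsilon_kG_k}Y)=(L*N_k')*(N_k^{-1}Y)=(L*N_k)*(N_k^{-1}Y)=L*Y.\tag{5}$$

Given a compact subset of $\Omega$, this applies to all $Y$ in it once $k$ is large.

To prove (4) for $t>0$, take a compact neighborhood in $\Omega$ of the arc $\{e^{sG}X:0\le s\le t\}$. For large $k$, it contains all the points $e^{j\epsilon_kG_k}X$ with $0\le j\le\lfloor t/\epsilon_k\rfloor$. By (5), $\phi$ takes the same value at all of them. Now let $k\to\infty$. For $t<0$, start from the other end of the arc.

*Part 2: the level sets.* For $0<\alpha<1$, let $D_\alpha=\{Y\in\Omega:\phi(Y)\ge\alpha\}$. By Lemma A.1, this is a convex cone with nonempty interior. It is relatively closed in $\Omega$.

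A closed convex set with nonempty interior is the intersection of its *tangent* half-spaces, that is, of the supporting half-spaces at those boundary points where the supporting hyperplane is unique [Roc70, Theorem 18.8]. Apply this to the closure of $D_\alpha$. A tangent half-space at a point outside $\Omega$ just says that some entry is nonnegative. So $D_\alpha$ is cut out of $\Omega$ by the tangent half-spaces at points of $\Omega$.

Let $\{\Lambda\ge0\}$ be the tangent half-space at such a point $X$. Here $\Lambda$ is linear and $\Lambda(X)=0$, since $D_\alpha$ is a cone. Put $\Lambda_t(Y)=\Lambda(e^{tG}Y)$. For small $|t|$, (4) shows that $\Lambda_t\ge0$ on $D_\alpha$ near $X$. Since $G$ has trace zero, $G^2$ is a scalar matrix, and hence so is $e^{tG}+e^{-tG}$. Therefore $\Lambda_t(X)+\Lambda_{-t}(X)=0$, and both terms vanish.

Thus $X$ is a local minimum of $\Lambda_t$ on $D_\alpha$, and by convexity a global one. Since the supporting hyperplane is unique, $\Lambda_t$ is a multiple of $\Lambda$. Differentiating at $t=0$, we find a real $\lambda$ with $\Lambda(GY)=\lambda\Lambda(Y)$ for all $Y$.

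Write $\Lambda(f,g)=p_1f+p_2g$, where $p_1,p_2$ are row vectors. Then $p_jG=\lambda p_j$ for $j=1,2$. As $G$ is not scalar, $p_1$ and $p_2$ are multiples of a single left eigenvector $p$. So $\Lambda(Y)=pY\gamma$ for some nonzero column $\gamma$.

Let $\psi(\beta)=(\beta,1-\beta)\gamma$, an affine function that is not identically zero. By Lemma A.1(b), $D_\alpha$ contains $(\beta h,(1-\beta)h)$ whenever $h>0$ and $\alpha\le\beta<1$. So $(ph)\psi(\beta)\ge0$ for all such $h$ and $\beta$. It follows that $ph$ does not change sign, and we may rescale $p$, and $\gamma$ inversely, to make $p$ a probability function. Then $\psi\ge0$ on $[\alpha,1)$.

Also, $\psi$ vanishes at $b=(p*X)(1)\in(0,1)$. Hence $\psi$ is increasing and $b\le\alpha$. Within $\Omega$, our half-space is therefore

$$\{Y:(p*Y)(1)\ge b\}.\tag{6}$$

The pair $(p,b)$ is determined by the half-space, since $\Lambda$ is a positive multiple of $(f,g)\mapsto(1-b)pf-b\,pg$.

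To summarize, $D_\alpha$ is an intersection of sets (6) with $b\le\alpha$. The supremum of the values $b$ that occur is $\alpha$, since $(\beta\mathbf 1,(1-\beta)\mathbf 1)\notin D_\alpha$ for $0<\beta<\alpha$. Moreover, at most two functions $p$ occur over all $\alpha$, since $G$ has at most two eigenlines.

*Part 3: symmetric intervals.* Suppose that $L(\{1\})=L(\{2\})$. Then $L*\sigma=L$, so $\phi(\sigma Y)=\phi(Y)$. Hence if $(p,b)$ occurs for $D_\alpha$, so does $(p\sigma,b)$. At most two functions $p$ occur, and only one probability function is fixed by $\sigma$. So the functions that occur form a set $\{p,p\sigma\}$, possibly a singleton.

By Part 2, $Y\in D_\alpha$ iff both $(p*Y)(1)$ and $(p\sigma*Y)(1)$ are at least $\alpha$. Thus

$$\phi(Y)=\min\{(p*Y)(1),\ (p\sigma*Y)(1)\}$$

on $\Omega$, and by continuity for all steps $Y$. Taking $Y=I$ and $Y=\sigma$ shows that $p$ and $p\sigma$ are the ends of $\mathcal I_L$. This proves (3) in the symmetric case.

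*Part 4: general intervals.* If (3) holds for $L$, then $\mathcal I_{L*N}=\mathcal I_L*N$ for every $2\times2$ step $N$. So by C1, (3) also holds for $L*N$.

Now let $L$ be arbitrary, let $N\in\Omega$, and put $\Delta_r=\mathrm{diag}(r,1)$. By Lemma A.1(b), the difference $\phi(N\Delta_r)-\phi(N\Delta_r\sigma)$ tends to $-1$ as $r\to0$ and to $1$ as $r\to\infty$. So $L*(N\Delta_r)$ is symmetric for some $r$, and satisfies (3). Applying $\Delta_{1/r}$, we see that $L*N$ satisfies (3). That is,

$$\phi_L(NY)=\min_{Pr\in\mathcal I_{L*N}}(Pr*Y)(1).$$

Letting $N\to I$ and using C5 gives (3) for $L$. ∎

Return to $L$ on an arbitrary $S$. If $N$ is a $2\times2$ step with positive determinant, then $\widehat N(x)=((x,1-x)*N)(1)$ is strictly increasing in $x$. Applying Lemma A.2 to $L*X$ gives

$$\phi(XN)=\widehat N(\phi(X)).\tag{7}$$

This lets us construct a cone of acceptable gambles, to which the standard duality argument [Wal91] applies.

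**Lemma A.3:** *For each $L\in\mathcal C$ there is a unique nonempty compact convex set $\mathcal P_L$ of probability functions such that $L*M$ is the lower envelope of $\mathcal P_L*M$ for every step $M$.*

**Proof:** For functions $v,h$ on $S$ with $h>|v|$, call $v$ *acceptable at $h$* if $\phi(h+v,h-v)\ge1/2$. We first show that this does not depend on $h$, using two observations.

- If $v$ is acceptable at $h$ and $k>0$, then $v$ is acceptable at $h+k$. This follows from Lemma A.1, since $\phi(k,k)=1/2$.
- For $C\ge1$, $v$ is acceptable at $h$ iff it is acceptable at $Ch$. Indeed, $(Ch+v,Ch-v)=(h+v,h-v)N$, where
$$N=\tfrac12\begin{pmatrix}C+1&C-1\\C-1&C+1\end{pmatrix},\qquad\widehat N(x)=\tfrac12+\frac{x-1/2}{C},$$
so (7) applies.

Given $h,h'>|v|$, choose $C\ge1$ with $Ch'>h$. If $v$ is acceptable at $h$, then it is acceptable at $Ch'$, and hence at $h'$.

The acceptable functions form a closed convex cone, by scale invariance, continuity and Lemma A.1(a). By Lemma A.1(b), this cone contains all nonnegative functions and does not contain $-\mathbf 1$. By the separation theorem, there is a nonempty compact convex set $\mathcal P_L$ of probability functions such that $v$ is acceptable iff $Pr\,v\ge0$ for all $Pr\in\mathcal P_L$.

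Let $f,g>0$ and $0<\alpha<1$. By (7) with $N=\mathrm{diag}(1-\alpha,\alpha)$, we have $\phi(f,g)\ge\alpha$ iff $\phi((1-\alpha)f,\alpha g)\ge1/2$. The latter says that $((1-\alpha)f-\alpha g)/2$ is acceptable. Therefore

$$\phi(f,g)=\min_{Pr\in\mathcal P_L}\frac{Pr\,f}{Pr(f+g)}.$$

By continuity, this holds for every step $(f,g)$. For any step $M$, C1 and C2 give $(L*M)(A)=\phi(M\mathbf 1_A,M\mathbf 1_{\overline A})$, which proves existence.

For uniqueness, note that any such set satisfies $\min_{Pr}Pr\,f=\phi(f,\mathbf 1-f)$ whenever $0\le f\le\mathbf 1$. These numbers determine a compact convex set of probability functions. ∎

We can now finish the proof. By C1, $(L*M)*N$ is the lower envelope of $(\mathcal P_L*M)*N$ for every $N$. So uniqueness in Lemma A.3 gives $\mathcal P_{L*M}=\mathcal P_L*M$.

Suppose that $M$ and $M'$ are stochastic, and that $\mathcal P_LM$ and $\mathcal P_LM'$ have the same lower envelope. Then $L*M=L*M'$, and hence

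$$\mathcal P_LM=\mathcal P_{L*M}=\mathcal P_{L*M'}=\mathcal P_LM'.$$

Thus $\mathcal P_L$ satisfies condition 3 of Theorem 3.1, and is an ellipsoid. Taking $M=I$ in Lemma A.3 shows that $L$ is its lower envelope. So $\mathcal P_L=\mathcal E_L$, and $L*M$ is the lower envelope of $\mathcal E_L*M$. ∎
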